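\documentclass[]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Rm}{R_{\mathrm{mon}}}

\begin{document}

\title[Componentwise Minimax Estimation]{Componentwise Minimax Estimation for Arbitrary Order Restricted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a tree order the maximum likelihood estimator of the control mean breaks down as the number of treatments grows. For normal means restricted by an arbitrary partial order, we ask whether some other estimator which obeys the restrictions can be accurate for every population. For every order and all sample sizes we find, up to universal constants, the minimax componentwise risk among such estimators which are monotone in the data, and we attain it by a max-min formula. For treatment-control designs and for all orders whose diagram is a forest, the same rate holds without monotonicity. With many controls, or with trees which are both wide and deep, the breakdown affects every estimator which obeys the restrictions.
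\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
An experiment which compares several treatments often comes with a list of inequalities $\mu_i\le\mu_j$ between the mean responses. One would like to report estimates which satisfy these inequalities. One would also like each estimate to be about as reliable as the corresponding sample mean. For the simple order the constrained \emph{maximum likelihood estimator} (MLE) meets both demands, as shown by Lee \cite{Lee81} and Kelly \cite{Kelly}.

For the tree order, in which one control lies below many treatments, it does not. Lee \cite{Lee88} found that the bias of the MLE of the control mean can diverge with the number of treatments. Hwang and Peddada \cite{HP} and Cohen and Sackrowitz \cite{CS} proposed other estimators, and \cite{HP} contains domination results for the tree, umbrella and loop orders. Chaudhuri and Perlman \cite{CP} gave conditions on the sample sizes which prevent the divergence. Bandyopadhyay and Chaudhuri \cite{BC} showed that the MLE of the common variance can be consistent while that of the means is not.

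These works leave a basic question open. Is the breakdown a defect of maximum likelihood, or can it be forced by the restrictions themselves? The minimax theory of isotonic regression on graphs \cite{HWCS,DZ} does not decide this. It averages the loss over the observations, and for the average squared error the restrictions can be imposed at no cost by projection. Deng and Zhang \cite{DZ} also give upper bounds at individual points for their block estimators. We know of no earlier lower bound on the cost, for individual means, of obeying an order. The nearest in spirit is the uncertainty principle of Abowd et al.\ \cite{Abowd} for non-negative, differentially private tables.

Our findings are as follows. We attach to each order and each choice of sample sizes a combinatorial number $\Lambda$. We prove that $\sigma^2\Lambda$ is, up to universal constants, the smallest componentwise risk of an estimator which obeys the order and is monotone in the data. For two large classes of orders, which include the simple, tree and umbrella orders, we remove the monotonicity requirement. In both classes $\Lambda$ can diverge, and then no repair of the MLE is possible. Finally, we find the risk of the MLE itself, again for every order and all sample sizes.

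\subsection{Constrained Estimators of $\mu$}
Let $(\cP,\preceq)$ be a partially ordered set of $s$ populations. From population $i$ we have $n_i\ge1$ observations with mean $\mu_i$. Put $n_*=\min_i n_i$. For $S\subseteq\cP$ let $n(S)=\sum_{i\in S}n_i$, and let $\bar X_S$ be the average of all observations from $S$.

We write $\up x=\{y:y\succeq x\}$, $\dn x=\{y:y\preceq x\}$, $[x,y]=\up x\cap\dn y$ and $(x,y]=[x,y]\setminus\{x\}$. A set $U$ is an \emph{upper set} if $x\in U$ implies $\up x\subseteq U$, and its complement is a \emph{lower set}. We say that $y$ \emph{covers} $x$ if $(x,y]=\{y\}$. The \emph{diagram} of $\cP$ is the undirected graph in which $x\sim y$ when one of the two covers the other.

Let $\cM=\{\mu:\mu_i\le\mu_j\text{ whenever }i\preceq j\}$. An estimator $T=(T_k)_{k\in\cP}$ is \emph{constrained} if it takes values in $\cM$. It is \emph{monotone} if raising an observation never lowers any $T_k$. The normal MLE has both properties, because it is given by (see \cite[Theorem 1.4.4]{RWD})
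\begin{equation}\label{eq:mle}
\hat\mu_k=\max_{U\ni k}\ \min_{L\ni k}\ \bar X_{U\cap L},
\end{equation}
where $U$ runs over the upper sets and $L$ over the lower sets. The \emph{componentwise risk} of $T$ is
\[
r(T)=\sup_{\mu\in\cM}\ \max_{k\in\cP}\ E_\mu\left[(T_k-\mu_k)^2\right].
\]
Let $R$ be the infimum of $r(T)$ over all constrained estimators, and $\Rm$ the infimum over the monotone constrained ones. For comparison, the unconstrained sample means have risk $\sigma^2/n_*$, where $\sigma^2$ is the common variance.

A \emph{pooling scheme} assigns a non-empty set $S_{ij}\subseteq[i,j]$ to each pair $i\preceq j$. It defines the monotone constrained estimator
\begin{equation}\label{eq:est}
T_k=\max_{i\preceq k}\ \min_{j\succeq k}\ \bar X_{S_{ij}}.
\end{equation}
Let $\cU_k=\{S_{kj}:j\succeq k\}$ and $\cD_k=\{S_{ik}:i\preceq k\}$. These are families of sets, so a set used by many pairs is counted once. The scheme has \emph{rate} $\lambda$ if
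\begin{equation}\label{eq:rate}
\sum_{S\in\cU_k}e^{-\lambda n(S)}\le\frac12
\quad\text{and}\quad
\sum_{S\in\cD_k}e^{-\lambda n(S)}\le\frac12
\qquad\text{for all }k\in\cP.
\end{equation}
We define $\Lambda=\Lambda(\cP)$ to be the smallest rate of any pooling scheme.

The choice $S_{ij}=[i,j]$ gives the block estimator of \cite{FLN,DZ}. Schemes made of singletons are the two-hop labels of Cohen et al.\ \cite{CHKZ}, and related structures are used for the local repair of noiseless monotone data in \cite{SS,BGJ}.

\subsection{Main Results}
Only two assumptions are needed.
\begin{itemize}
\item[{\bf A1:}] The mean vector $\mu$ belongs to $\cM$.
\item[{\bf A2:}] The observations are independent and normal with variance $\sigma^2>0$.
\end{itemize}
The estimator \eqref{eq:est} does not use $\sigma^2$, while the lower bounds hold even when $\sigma^2$ is known. The symbol $\asymp$ means equality up to universal constant factors.

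We begin with a special case. A \emph{treatment-control design} is an order with no chain of three elements. Thus there are several controls, and each treatment is known to be at least as good as some of them. The \emph{degeneracy} of a graph is the largest minimum degree of any of its subgraphs.

\begin{theorem}\label{thm:two}
Consider a treatment-control design with $n_i=m$ for all $i$, whose diagram has degeneracy $\delta$. Then
\[
\frac{\sigma^2}{960\,m}\log(\delta+2)\le R\le\frac{5\sigma^2}{m}\log(2\delta+2).
\]
\end{theorem}

The tree order has $\delta=1$, so its breakdown can be repaired. If $k$ controls all lie below $k$ treatments, then $\delta=k$, and \emph{every} constrained estimator is worse than the sample means by a factor of order at least $\log k$. Our principal result covers all orders.

\begin{theorem}\label{thm:main}
For every finite partial order and all sample sizes,
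\[
\frac{\sigma^2\Lambda}{480}\le\Rm\le5\sigma^2\Lambda .
\]
More precisely, the following hold.
\begin{enumerate}
\item For a scheme of rate $\lambda$, the estimator \eqref{eq:est} satisfies $r(T)\le5\sigma^2\lambda$, and for all $\mu\in\cM$, $k\in\cP$ and $u\ge1$,
\[
\bP_\mu\left(|T_k-\mu_k|\ge\sigma\sqrt{2\lambda u}\right)\le2^{1-u}.
\]
\item Let $0<t<\sigma\sqrt{\Lambda/30}$. For every monotone constrained $T$ there are $\mu\in\cM\cap\{0,t\}^{\cP}$ and $k\in\cP$ with $\bP_\mu(|T_k-\mu_k|\ge t/2)>1/4$.
\end{enumerate}
\end{theorem}

So along any sequence of designs with $\sigma^2$ fixed, a monotone constrained estimator which is consistent uniformly in $\mu$ and $k$ exists if and only if $\Lambda\to0$. Bounded means do not change this. If the means are known to lie in $[0,B]$, then part (2) and truncation of \eqref{eq:est} give the rate $\min(B^2,\sigma^2\Lambda)$.

The next theorem dispenses with monotonicity. Call $\cQ\subseteq\cP$ \emph{convex} if $[x,y]\subseteq\cQ$ for all $x,y\in\cQ$.

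\begin{theorem}\label{thm:all}
Let $\cQ\subseteq\cP$ be non-empty and convex. Suppose that, with the induced order, $\cQ$ is a treatment-control design or has a forest as its diagram. Then part (2) of Theorem \ref{thm:main}, with $\Lambda(\cQ)$ in place of $\Lambda$, holds for every constrained estimator, and $R\ge\sigma^2\Lambda(\cQ)/480$. In particular, if $\cP$ itself is of either type, then for all sample sizes
\[
R\asymp\Rm\asymp\sigma^2\Lambda .
\]
\end{theorem}

This shows that the contrast between variance and means observed in \cite{BC} can belong to the model itself. Take $k$ controls below $k$ treatments, with $m\to\infty$ and $m=O(\log k)$. By \cite[Theorem 2]{BC} and the remark which follows it, the MLE of $\sigma^2$ is consistent. Yet no constrained estimator of the means is uniformly consistent, even over a fixed bounded range.

The definition of $\Lambda$ involves exponentially many schemes, but its size can be found by convex programming. For $\lambda>0$ and $x\in\cP$ define the non-negative definite matrix
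\[
K_x(j,k)=\exp\left\{\lambda\, n\big((x,j]\cap(x,k]\big)\right\}-1,\qquad j,k\in\up x .
\]
Consider the following convex system in the unknown vectors $\alpha_x\in\mathbb{R}^{\up x}$:
\begin{equation}\label{eq:sys}
\alpha_x^{\top}K_x\alpha_x\le1\quad(x\in\cP),\qquad
\sum_{x\preceq j}e^{-\lambda n_x}\big(2-(K_x\alpha_x)_j\big)_+^2\le1\quad(j\in\cP).
\end{equation}
It has at most $s^2$ scalar unknowns. Call $\lambda$ \emph{feasible} if $e^{\lambda n_*}\ge8$ and \eqref{eq:sys} is solvable both for the given order and for its reverse.

\begin{theorem}\label{thm:convex}
Every $\lambda\ge72\Lambda$ is feasible, and no $\lambda<\Lambda/10$ is feasible.
\end{theorem}

This system is also our route to the lower bounds. Overlap kernels such as $K_x$ are familiar from second moment bounds for detecting a hidden set \cite{ACHZ,ABDL}, and an argument of that kind turns any accurate estimator into a solution of \eqref{eq:sys}. For general families of sets, second moment bounds can be far from union bounds such as \eqref{eq:rate}. The main work, in Lemmas \ref{lem:cover} and \ref{lem:cycle}, is to use the order structure to close this gap with only a constant loss.

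\subsection{Comparison with the maximum likelihood estimator}
Let $\Gamma$ be the smallest $\lambda\ge1/n_*$ such that
\begin{equation}\label{eq:gamma}
\sum_{y\sim x}e^{-\lambda n_y}\le\lambda n_x\qquad\text{for all }x\in\cP .
\end{equation}

\begin{theorem}\label{thm:mle}
For every finite partial order and all sample sizes,
\[
\sigma^2\Gamma/8\le r(\hat\mu)\le10\,\sigma^2\Gamma .
\]
\end{theorem}

Condition \eqref{eq:gamma} involves only a population and its immediate neighbours. In this sense Lee's example is the only way in which the MLE can fail. If $n_i=m$ for all $i$, then $m\Gamma\asymp\log(2+\Delta)$, where $\Delta$ is the largest degree in the diagram. So in a treatment-control design the MLE pays for the largest degree, and the best estimator pays only for the degeneracy.

For the tree order with a control sample of size $n_0$ and $k$ treatment samples of size $m$, the theorem gives
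\[
r(\hat\mu)\asymp\sigma^2\left\{\frac1{n_0}+\frac1m\log\left(2+\frac{km}{n_0}\right)\right\}.
\]
Hence $r(\hat\mu)\to0$ if and only if $n_0\to\infty$ and $m/\log(2+k/n_0)\to\infty$. This may be compared with \cite[Proposition 1]{BC}, where $m/\log k\to\infty$ is assumed. On the other hand the scheme $S_{0j}=\{0\}$ shows that $R\asymp\sigma^2/n_*$.

\subsection{Outline}
Section \ref{sec:ex} works out further examples and describes what remains open. The theorems are proved in Section \ref{sec:proofs}. The five lemmas on which these proofs rest are stated and proved in Section \ref{sec:tech}, without any use of the theorems.

\section{Some Examples and an Unresolved Case}\label{sec:ex}

In the first three examples $n_i=m$ for all $i$.

\medskip\noindent\emph{(1) Wide and deep trees.} Let $\cP$ be the complete $b$-ary tree with levels $0,\ldots,h$, where $b\ge2$, $h\ge1$ and the root is the least element. We claim that
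\begin{equation}\label{eq:tree}
\min\left\{\tfrac12\log b,\ \log(h+1)\right\}\le m\Lambda\le\log\min(b+2,\,2h+2).
\end{equation}
The schemes $S_{ij}=[i,j]$ and $S_{ij}=\{i\}$ give the two upper bounds.

For the lower bound take an optimal scheme and put $p=e^{-m\Lambda}$. We may assume $p\ge b^{-1/2}$. Let $J$ be a uniformly chosen leaf. If $S\in\cU_i$ and $S\ne\{i\}$, the top of $S$ lies at least $|S|/2$ levels above $i$. Therefore $\bP(S_{iJ}=S\mid J\succeq i)\le b^{-|S|/2}\le p^{|S|}$, and \eqref{eq:rate} gives $\bP(S_{iJ}=\{i\}\mid J\succeq i)\ge1/2$. So for some leaf $j$ the family $\cD_j$ contains at least $(h+1)/2$ singletons. Then \eqref{eq:rate} forces $(h+1)p\le1$, which proves \eqref{eq:tree}.

By Theorem \ref{thm:all}, $R\asymp(\sigma^2/m)\log(1+\min(b,h))$. Width alone and depth alone are harmless, but together they defeat every constrained estimator.

\medskip\noindent\emph{(2) General forests.} Suppose the diagram is a forest. Delete from each component a vertex which leaves pieces of at most half its size, and repeat on the pieces. Let $S_{ij}$ consist of the first vertex of the path $[i,j]$ to be deleted. Each population lies in at most $1+\log_2s$ successive components, so $m\Lambda\le\log(2+2\log_2s)$. Together with the case $b=h$ above, this shows that the largest $R$ over forests on $s$ populations is of order $(\sigma^2/m)\log\log s$. The largest risk of the MLE is of order $(\sigma^2/m)\log s$.

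\medskip\noindent\emph{(3) Factorial designs.} Let $\cP$ be a product of $d$ chains, each with at least two elements. Then $\Delta\le2d$. Two adjacent middle layers of the bottom cube $\{1,2\}^d$ form a convex treatment-control design with minimum degree at least $d/2$. Theorems \ref{thm:all} and \ref{thm:mle}, with \eqref{eq:deg} below, give
\[
R\asymp r(\hat\mu)\asymp\frac{\sigma^2}{m}\log(d+1).
\]
Here the risk of the MLE diverges with the number of factors, and yet no constrained estimator improves on it by more than a constant factor.

\medskip
We have not determined $R$ for every order. The following example shows that it is not always of order $\sigma^2\Lambda$, so monotonicity cannot be dropped from Theorem \ref{thm:main}.

\begin{proposition}
There are designs with $R\le16\sigma^2$ and arbitrarily large $\Lambda$.
\end{proposition}

\begin{proof}
Take a projective plane of order $q$. Each point $a$ and each line $b$ is a population with a single observation, $X_a$ or $X_b$, and $a\prec b$ for all $a$ and $b$. For each non-incident pair add a population $w_{ab}$ with $a\prec w_{ab}\prec b$ and sample size $N$. The incident pairs form a $(q+1)$-regular graph and have $[a,b]=\{a,b\}$. So the counting argument for \eqref{eq:deg} gives $\Lambda\ge\frac12\log(q+3)$ for every $N$.

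For real $c$ let $A_c$ be the set of points $a$ for which every $w_{ab}$ has sample mean above $c$. Let $B_c$ be the set of lines $b$ for which every $w_{ab}$ has sample mean at most $c$. Each point of $A_c$ is incident with each line of $B_c$, so $|A_c|\le1$ or $|B_c|\le1$. Define a set $W_c$ which contains those $w_{ab}$ with sample mean above $c$, all lines outside $B_c$, and no point outside $A_c$. The remaining populations are decided as follows.
\begin{itemize}
\item If $|A_c|\le1$, include $a\in A_c$ when $X_a>c$, and include $b\in B_c$ when $X_z>c$ for some $z\in A_c\cup\{b\}$.
\item Otherwise include $b\in B_c$ when $X_b>c$, and include $a\in A_c$ when $X_z>c$ for all $z\in B_c\cup\{a\}$.
\end{itemize}
Each $W_c$ is an upper set, so $T_z=\int(\bone\{z\in W_c\}-\bone\{c<0\})\,dc$ is a constrained estimator.

Condition on the samples from the $w_{ab}$, and let $\eta$ be the largest absolute error of their means. If $c<\mu_a-\eta$, then $a\in A_c$, and $a\notin W_c$ requires $X_a\le c$ or $X_b\le c$ for one specified line $b$. If $c>\mu_a$, then $a\in W_c$ requires $X_a>c$. Lines are treated symmetrically. Hence for every $z$, whenever $|c-\mu_z|>\eta$, the conditional probability that $\bone\{z\in W_c\}\ne\bone\{\mu_z>c\}$ is at most
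\[
2\left\{1-\Phi\left(|c-\mu_z|/\sigma\right)\right\}\le e^{-(c-\mu_z)^2/(2\sigma^2)}.
\]
Minkowski's inequality gives $\|T_z-\mu_z\|_2\le2\|\eta\|_2+2\sqrt\pi\,\sigma$. This is at most $4\sigma$ when $N$ is large.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

Some notation is common to the lower bounds. Fix $t>0$. For any $A\subseteq\cP$, not necessarily an upper set, let $\bP_A$ be the law of the data when $\mu=t\bone_A$. The data may include an auxiliary variable which is independent of the samples and whose law does not depend on $A$. Call $T$ \emph{$t$-accurate} if $\bP_U(|T_k-t\bone_U(k)|\ge t/2)\le1/4$ for all upper sets $U$ and all $k$. Put $g_k(A)=\bP_A(T_k\ge t/2)$. If $T$ is $t$-accurate and $U$ is an upper set, then
\begin{equation}\label{eq:acc}
g_k(U)\ge3/4\ \text{ for }k\in U,\qquad g_k(U)\le1/4\ \text{ for }k\notin U .
\end{equation}
In each case we shall find upper sets $U_x\ni x$ and $V_x\not\ni x$, for $x\in\cP$, such that
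\begin{equation}\label{eq:key}
g_x\big(U_x\setminus(x,j]\big)\le g_j\big(V_j\cup\{x\}\big)\qquad\text{whenever }x\preceq j .
\end{equation}
The \emph{reflection} of $T$ is the estimator $X\mapsto t-T(t-X)$. If $T$ is constrained, monotone or $t$-accurate, its reflection has the same property for the reverse order.

\subsection{Proof of Theorem \ref{thm:two}}
By Theorems \ref{thm:main} and \ref{thm:all}, which are proved next, it is enough to show that
\begin{equation}\label{eq:deg}
\tfrac12\log(\delta+2)\le m\Lambda\le\log(2\delta+2).
\end{equation}
By repeatedly removing a vertex of least degree, we can list the populations so that each has at most $\delta$ earlier neighbours. For $i\prec j$ let $S_{ij}$ consist of the earlier of $i$ and $j$. Each family in \eqref{eq:rate} then consists of at most $\delta+1$ singletons, which gives the upper bound.

Now take any scheme of rate $\lambda$ and a subgraph with minimum degree $\delta$. Assign its edge $i\prec j$ to $i$ if $j\in S_{ij}$, and to $j$ otherwise. Some vertex $k$ receives at least $\delta/2$ edges. The set attached to such an edge contains the other endpoint, so these sets differ from each other and from $S_{kk}=\{k\}$. They all lie in one of the families $\cU_k$, $\cD_k$, and each has at most two elements. Thus $(1+\delta/2)e^{-2m\lambda}\le1/2$.\hfill$\square$

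\subsection{Proof of Theorem \ref{thm:main}}
Taking $i=k$, and then $j=k$, in \eqref{eq:est} gives
\[
\min_{S\in\cU_k}\bar X_S\le T_k\le\max_{S\in\cD_k}\bar X_S .
\]
So part (1) follows from Lemma \ref{lem:max}.

For part (2) suppose that $T$ is monotone, constrained and $t$-accurate. Take $U_x=\up x$ and $V_x=\cP\setminus\dn x$. For $x\preceq j$ we have $U_x\setminus(x,j]\subseteq V_j\cup\{x\}$. Monotonicity implies that $g_x(A)$ is non-decreasing in $A$, and $T_x\le T_j$ implies $g_x\le g_j$. Hence \eqref{eq:key} holds. The same applies to the reflection of $T$. By Lemma \ref{lem:sys}, $\lambda=3t^2/\sigma^2$ is feasible. By Lemma \ref{lem:cycle}, $\Lambda\le30t^2/\sigma^2$, contrary to the choice of $t$.

Part (2) gives $\Rm\ge t^2/16$, and it remains to let $t^2$ increase to $\sigma^2\Lambda/30$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:all}}
Let $O$ be the set of populations outside $\cQ$ which lie above some element of $\cQ$. By convexity, $U\cup O$ is an upper set of $\cP$ for every upper set $U$ of $\cQ$. Hold the means at $t$ on $O$ and at $0$ outside $\cQ\cup O$. The samples from outside $\cQ$ then form an auxiliary variable, so we may assume $\cP=\cQ$.

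We construct upper sets $V_x\not\ni x$ such that $U_x=V_x\cup\{x\}$ is also an upper set and
\begin{equation}\label{eq:flat}
U_x\setminus(x,j]=V_j\cup\{x\}\qquad\text{whenever }x\preceq j .
\end{equation}
Then \eqref{eq:key} follows from $T_x\le T_j$ alone. Both classes of orders are closed under reversal, so the proof ends as for Theorem \ref{thm:main}.

For a treatment-control design let $W$ be the set of non-minimal elements, and take $V_x=W\setminus\{x\}$. All elements of $W$ are maximal, so $V_x$ and $U_x=W\cup\{x\}$ are upper sets. For $x\prec j$ both sides of \eqref{eq:flat} equal $(W\setminus\{j\})\cup\{x\}$, and the case $x=j$ is trivial.

For a forest let $V_x$ consist of those $z\ne x$ in the component of $x$ for which the last step of the path from $x$ to $z$ goes upward. If $z\in U_x$ and $z'$ covers $z$, the path from $x$ to $z'$ ends with the step from $z$ to $z'$, so $z'\in V_x$. Hence $V_x$ and $U_x$ are upper sets. If $y$ covers $x$, the paths from $x$ and from $y$ to any third vertex have the same last step, while $y\in V_x$ and $x\notin V_y$. So $V_x$ is the disjoint union of $V_y$ and $\{y\}$. Iterating along the path $[x,j]$ shows that $V_x$ is the disjoint union of $V_j$ and $(x,j]$, which gives \eqref{eq:flat}.\hfill$\square$

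\subsection{Proof of Theorem \ref{thm:convex}}
The second assertion is Lemma \ref{lem:cycle}. For the first let $\lambda\ge72\Lambda$ and $t^2=\lambda\sigma^2/3$, so that $t/2\ge\sigma\sqrt{6\Lambda}$. By part (1) of Theorem \ref{thm:main} with $u=3$, the estimator \eqref{eq:est} of an optimal scheme is $t$-accurate. The proof of part (2) then shows that $\lambda$ is feasible.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:mle}}
Let $\mathcal E_x$ be the family of sets $\up x\cap L$, where $L$ is a lower set containing $x$. By \eqref{eq:mle}, $\hat\mu_x\ge\min_{S\in\mathcal E_x}\bar X_S$. We bound the weight of this family by the tree-counting argument used in cluster expansions \cite{KP}. Starting from the maximal elements, define
\[
Z_x=e^{-2\Gamma n_x}\prod_{y\text{ covers }x}(1+Z_y).
\]
Induction and \eqref{eq:gamma} give $Z_x\le e^{-2\Gamma n_x}\exp\big(\sum_{y\sim x}e^{-\Gamma n_y}\big)\le e^{-\Gamma n_x}<1/2$. Every $S\in\mathcal E_x$ has a spanning tree in the diagram which is rooted at $x$ and whose edges all go upward. So distinct sets $S$ contribute distinct terms $e^{-2\Gamma n(S)}$ to the full expansion of $Z_x$, and $\sum_{S\in\mathcal E_x}e^{-2\Gamma n(S)}\le1/2$. The sets $U\cap\dn x$ bound $\hat\mu_x$ from above in the same way. Lemma \ref{lem:max} now gives $r(\hat\mu)\le10\sigma^2\Gamma$.

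For the lower bound, first let the gaps between all comparable means tend to infinity. For fixed errors $\hat\mu$ eventually equals the vector of sample means, so $r(\hat\mu)\ge\sigma^2/n_*$ by Fatou's lemma. We may therefore assume $\Gamma n_*>8$. Then equality holds in \eqref{eq:gamma} at $\lambda=\Gamma$ for some $x$. Reversing the order if necessary, the set $Y$ of populations which cover $x$ satisfies $\sum_{y\in Y}e^{-\Gamma n_y}\ge\Gamma n_x/2$.

Let $\mu$ be $0$ on $\{x\}\cup Y$, $N$ on the rest of $\up x$, and $-N$ elsewhere. Then $\mu\in\cM$. For fixed errors and large $N$, the separate isotonic regressions on these three sets together obey the order, so they equal $\hat\mu$. The order on $\{x\}\cup Y$ is a tree order, and hence
\[
\hat\mu_x=\min_{I\subseteq Y}\bar X_{\{x\}\cup I}\qquad\text{for all large }N .
\]
Take $I=\{y\in Y:\bar X_{\{y\}}\le-\sigma\sqrt\Gamma\}$. For $u\ge8$,
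\[
1-\Phi(\sqrt u)\ge\frac{\sqrt u}{1+u}\,\frac{e^{-u/2}}{\sqrt{2\pi}}\ge4e^{-u}.
\]
So $|I|$ is a sum of independent indicators with mean at least $2\Gamma n_x\ge16$. By Chebyshev's inequality $|I|\ge\Gamma n_x$ with probability at least $3/4$, and then $n(I)\ge8n_x$. Independently, $\bar X_{\{x\}}\le0$ with probability $1/2$. When both events occur, $\bar X_{\{x\}\cup I}\le-\frac89\sigma\sqrt\Gamma$. Fatou's lemma gives $r(\hat\mu)\ge\frac38\cdot\frac{64}{81}\sigma^2\Gamma\ge\sigma^2\Gamma/8$.\hfill$\square$

\section{Technical Results on Pooling Schemes}\label{sec:tech}

Throughout this section, sums over $S$ run over non-empty sets. The first two lemmas are standard.

\begin{lemma}\label{lem:max}
Let $\mu\in\cM$. Let $\cU$ and $\cD$ be families of non-empty subsets of $\up k$ and $\dn k$ respectively, each with $\sum_Se^{-\lambda n(S)}\le1/2$. If $\min_{\cU}\bar X_S\le W\le\max_{\cD}\bar X_S$, then
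\[
\bP_\mu\left(|W-\mu_k|\ge\sigma\sqrt{2\lambda u}\right)\le2^{1-u}\quad(u\ge1),\qquad
E_\mu\left[(W-\mu_k)^2\right]\le5\sigma^2\lambda .
\]
\end{lemma}

\begin{proof}
The mean of $\bar X_S$ is at least $\mu_k$ for $S\in\cU$ and at most $\mu_k$ for $S\in\cD$. So each tail has probability at most $\sum_Se^{-u\lambda n(S)}\le2^{-u}$. Integrating over $u$ bounds the second moment by $2\sigma^2\lambda(1+1/\log2)\le5\sigma^2\lambda$.
\end{proof}

Put $v_\lambda(S)=\prod_{z\in S}(e^{\lambda n_z}-1)$ and $\kappa=t^2/\sigma^2$.

\begin{lemma}\label{lem:exp}
For every event $\Omega$ and every $A\subseteq\cP$ there are numbers $a(S)$ such that
\[
\bP_{A\triangle B}(\Omega)-\bP_A(\Omega)=\sum_{S\subseteq B}a(S)\quad\text{for all }B\subseteq\cP,
\qquad\sum_S\frac{a(S)^2}{v_\kappa(S)}\le\frac14 .
\]
\end{lemma}

\begin{proof}
Under $\bP_A$ the likelihood ratios $L_z=d\bP_{A\triangle\{z\}}/d\bP_A$ are independent, with mean $1$ and variance $e^{\kappa n_z}-1$. So the variables $\chi_S=\prod_{z\in S}(L_z-1)$ are centred and orthogonal, with variances $v_\kappa(S)$. Also $\prod_{z\in B}L_z=1+\sum_{S\subseteq B}\chi_S$. Take $a(S)=E_A[\bone_\Omega\chi_S]$ and apply Bessel's inequality to $\bone_\Omega-\bP_A(\Omega)$.
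\end{proof}

Let $F_x$ be the matrix with rows indexed by $j\succeq x$, columns indexed by non-empty $S\subseteq\cP$, and entries $v_\lambda(S)^{1/2}\bone\{S\subseteq(x,j]\}$. Since $\sum_{S\subseteq B}v_\lambda(S)=e^{\lambda n(B)}-1$, we have
\begin{equation}\label{eq:gram}
K_x=F_xF_x^{\top}.
\end{equation}

\begin{lemma}\label{lem:sys}
Suppose that $T$ is $t$-accurate and that \eqref{eq:key} holds for some upper sets $U_x\ni x$ and $V_x\not\ni x$. Then for $\lambda=3\kappa$ we have $e^{\lambda n_*}\ge8$, and \eqref{eq:sys} has a solution.
\end{lemma}

\begin{proof}
Both $\up z$ and $\up z\setminus\{z\}$ are upper sets. By \eqref{eq:acc} and Lemma \ref{lem:exp},
\[
\tfrac12\le g_z(\up z)-g_z(\up z\setminus\{z\})\le\tfrac12\left(e^{\kappa n_z}-1\right)^{1/2}.
\]
Thus $e^{\kappa n_z}\ge2$ for all $z$. It follows that $e^{\lambda n_*}\ge8$ and $v_\lambda(S)\ge7v_\kappa(S)$.

For $x\preceq j$ put
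\[
f_x(j)=4\left\{g_x(U_x)-g_x\big(U_x\setminus(x,j]\big)\right\},\qquad
d_j(x)=4\left\{g_j(V_j\cup\{x\})-g_j(V_j)\right\}.
\]
By \eqref{eq:acc} and \eqref{eq:key}, $f_x(j)+d_j(x)\ge2$. No $x\preceq j$ belongs to $V_j$. So the singleton terms in Lemma \ref{lem:exp}, with $A=V_j$, give
\[
\sum_{x\preceq j}e^{-\lambda n_x}\big(2-f_x(j)\big)_+^2\le\sum_{x\preceq j}\frac{d_j(x)^2}{v_\lambda(\{x\})}\le\frac47 .
\]
Next, $(x,j]\subseteq U_x$ for all $j\succeq x$. So Lemma \ref{lem:exp} with $A=U_x$ shows that $f_x=F_x\beta$ for a vector $\beta$ with $\|\beta\|^2\le4/7$. Write the orthogonal projection of $\beta$ on the row space of $F_x$ as $F_x^{\top}\alpha_x$. By \eqref{eq:gram}, $K_x\alpha_x=f_x$ and $\alpha_x^{\top}K_x\alpha_x\le\|\beta\|^2\le1$.
\end{proof}

The next lemma passes from the quadratic bounds in \eqref{eq:sys} to families small enough for a union bound. For $A\subseteq\up x$ write $[x,A]=\bigcup_{y\in A}[x,y]$.

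\begin{lemma}\label{lem:cover}
Suppose that $e^{\lambda n_*}\ge8$ and that \eqref{eq:sys} has a solution. Then there are sets $G(j)$, for $j\in\cP$, and $C(x,j)$, for $x\preceq j$, with the following properties.
\begin{enumerate}
\item $j\in G(j)\subseteq\dn j$ and $\sum_{y\in G(j)}e^{-\lambda n_y}\le1$.
\item $C(x,j)=[x,A]$ for some non-empty $A\subseteq G(j)\cap\up x$.
\item For each $x$, the family $\cC_x=\{C(x,j):j\succeq x\}$ satisfies $\sum_{C\in\cC_x}e^{-6\lambda n(C)}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(j)=\{y\preceq j:(K_y\alpha_y)_j<1\}$. Row $j$ of $K_j$ vanishes, so (1) follows from \eqref{eq:sys}. Consequently
\begin{equation}\label{eq:subsets}
\sum_{\emptyset\ne A\subseteq G(j)}e^{-\lambda n(A)}=\prod_{y\in G(j)}\left(1+e^{-\lambda n_y}\right)-1\le e-1 .
\end{equation}
Put $c_y(S)=v_\lambda(S)^{1/2}\,|(F_y^{\top}\alpha_y)_S|$. This vanishes unless $S\subseteq\up y\setminus\{y\}$. By \eqref{eq:sys} and \eqref{eq:gram},
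\begin{align}
&\sum_Sc_y(S)^2e^{-\lambda n(S)}\le1\qquad\text{for all }y,\label{eq:l2}\\
&\sum_{S\subseteq(y,j]}c_y(S)\ge1\qquad\text{if }y\preceq j\text{ and }y\notin G(j).\label{eq:l1}
\end{align}

List the elements of $\cP$ so that $y$ comes before $z$ whenever $y\prec z$, and fix $x$. A \emph{history} is a sequence $h=(y_1,S_1,\ldots,y_l,S_l)$, with $l\ge0$, which satisfies the following conditions, where $H_0=\{x\}$ and $H_a=H_{a-1}\cup S_a$.
\begin{itemize}
\item The element $y_a$ is maximal in $H_{a-1}$, and $\emptyset\ne S_a\subseteq\up y_a\setminus\{y_a\}$.
\item The elements $y_1,\ldots,y_l$ occupy strictly increasing positions in the list.
\end{itemize}
The sets $\{x\},S_1,\ldots,S_l$ are then disjoint. Put $H(h)=H_l$ and $c(h)=\prod_ac_{y_a}(S_a)$. Let $A(h)$ be the set of maximal elements of $H(h)$, and let $C(h)=[x,A(h)]$, which contains $H(h)$.

\emph{Step 1: the total weight of the histories.} We claim that
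\begin{equation}\label{eq:hist}
\sum_hc(h)^2e^{-2\lambda n(H(h))}\le1 .
\end{equation}
Start with the set $\{x\}$ and scan the list. On reaching an element $y$ of the current set, do nothing with probability $1/2$. For each $S$, with probability $\frac12c_y(S)^2e^{-\lambda n(S)}$, record $(y,S)$ and add $S$ to the set. With the remaining probability, which is non-negative by \eqref{eq:l2}, abort. Added elements always lie later in the list, so each of them is reached. Hence the scan is completed with record $h$ with probability
\[
2^{-|H(h)|}\,c(h)^2\prod_ae^{-\lambda n(S_a)}\ge c(h)^2e^{-2\lambda n(H(h))}.
\]
These events are disjoint, and \eqref{eq:hist} follows.

\emph{Step 2: the number of histories.} A history is determined by the two sets $H(h)$ and $\{y_1,\ldots,y_l\}$. Indeed, the list fixes the order of the $y_a$. If $z\in S_a$, then $y_a\prec z$. For $b>a$ we cannot have $y_b\prec z$, because $z\in H_{b-1}$ and $y_b$ is maximal in $H_{b-1}$. So $a$ is the last index with $y_a\prec z$, and this recovers the sets $S_a$. It follows that for any set $C$ at most $3^{|C|}$ histories have $H(h)\subseteq C$.

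\emph{Step 3: a heavy history for each $j$.} Fix $j\succeq x$ and grow a random set from $\{x\}$ as follows. While the current set has a maximal element outside $G(j)$, let $y$ be the first such element in the list. Add a non-empty set $S\subseteq(y,j]$, drawn with probability proportional to $c_y(S)$. By \eqref{eq:l1} this is possible, and $S$ has probability at most $c_y(S)$.

The set grows strictly inside $[x,j]$, so the process stops. After a step at $y$, each maximal element either belongs to $S$ or is an old maximal element other than $y$. So the successive elements $y$ move forward in the list, and the outcome is a history. Let $\mathcal H_j$ be the set of possible outcomes. Every $h\in\mathcal H_j$ has $A(h)\subseteq G(j)$ and probability at most $c(h)$, so $\sum_{h\in\mathcal H_j}c(h)\ge1$.

On the other hand, group the histories by the value $A$ of $A(h)$. Step 2, the bound $e^{\lambda n_*}\ge8$ and \eqref{eq:subsets} give
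\[
\sum_{h\in\mathcal H_j}e^{-2\lambda n(C(h))}
\le\sum_{\emptyset\ne A\subseteq G(j)\cap\up x}\left(\frac38\right)^{|[x,A]|}e^{-\lambda n(A)}
\le\frac38(e-1)<1 .
\]
Hence some $h\in\mathcal H_j$ has $c(h)\ge e^{-2\lambda n(C(h))}$. Define $C(x,j)=C(h)$. Then (2) holds, and
\[
e^{-6\lambda n(C(x,j))}\le c(h)^2e^{-2\lambda n(H(h))}.
\]
Distinct members of $\cC_x$ come from distinct histories, so \eqref{eq:hist} gives (3).
\end{proof}

Lemma \ref{lem:cover} controls the sets as seen from one end of an interval. A pooling scheme needs a single set which is controlled from both ends. Our last lemma supplies it.

\begin{lemma}\label{lem:cycle}
If $\lambda$ is feasible, then $\Lambda\le10\lambda$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cover} to the given order and to its reverse. The second application gives sets $G'(i)\subseteq\up i$, sets $C'(y,i)\subseteq[i,y]$ which contain $y$ and meet $G'(i)$, and families $\cC'_y=\{C'(y,i):i\preceq y\}$, with the corresponding properties.

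Fix $i\preceq j$ and form a directed bipartite graph. Its left vertices are the elements of $G'(i)\cap[i,j]$, and its right vertices are separate copies of the elements of $G(j)\cap[i,j]$. Both sides are non-empty. From each left vertex $x$ draw one arrow, labelled $C(x,j)$, to a right vertex in $C(x,j)$. From each right vertex $y$ draw one arrow, labelled $C'(y,i)$, to a left vertex in $C'(y,i)$. Every vertex has an outgoing arrow, so there is a directed cycle. Fix one, and let $S_{ij}$ be a label on it with the largest value of $n(\cdot)$. This defines a pooling scheme. We say that the pair $(i,j)$ is of the \emph{first kind} if the chosen arrow leaves a left vertex, and of the \emph{second kind} otherwise.

Fix $i$, and consider the distinct sets $S=S_{ij}$ of pairs of the first kind. Each belongs to $\cC_x$ for some $x\in G'(i)$, and contains this $x$. Therefore
\[
\sum_Se^{-9\lambda n(S)}\le\sum_{x\in G'(i)}e^{-\lambda n_x}\sum_{C\in\cC_x}e^{-6\lambda n(C)}\le1 .
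\]

Now fix $j$, and consider again the distinct sets $S=S_{ij}$ of pairs of the first kind. Here $S=C(x,j)=[x,A]$ with $\emptyset\ne A\subseteq G(j)$. The preceding arrow of the cycle leaves some $y\in G(j)$, and its label $C'\in\cC'_y$ contains both $y$ and $x$. Since $S$ is a largest label on the cycle, $n(S)\ge n(C')\ge n_y$. Also $n(S)\ge n(A)$. The quadruple $(y,C',x,A)$ determines $S$, so
\[
\sum_Se^{-9\lambda n(S)}
\le\sum_{y\in G(j)}e^{-\lambda n_y}\sum_{C'\in\cC'_y}|C'|\,e^{-7\lambda n(C')}\sum_{\emptyset\ne A\subseteq G(j)}e^{-\lambda n(A)}
\le\frac{e-1}{8}\le1 .
\]
Here we used \eqref{eq:subsets} and $|C'|e^{-\lambda n(C')}\le|C'|\,8^{-|C'|}\le1/8$.

By symmetry the same two bounds hold for pairs of the second kind. So $\sum_Se^{-9\lambda n(S)}\le2$ over each of the families $\cU_k$ and $\cD_k$. Since $e^{-\lambda n(S)}\le1/8$, the scheme has rate $10\lambda$.
\end{proof}

\end{document}
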